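# Exact and Adaptive Minimax Efficiency of Bivariate Kernel Estimation of Monotone Poverty Indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimators of the bidimensional Foster, Greer and Thorbecke (FGT) index were introduced in order to improve on the empirical estimator. For one fixed index, no regular estimator can do so at first order. We show that a first order improvement does exist when the error is measured simultaneously over all additive indices whose individual poverty function is nonincreasing with values in $[0,1]$, and we determine the largest possible improvement. Let the well-being density be compactly supported and Hölder continuous of orders $s_1,s_2$ in its two coordinates, and put $s=\max(s_1,s_2)$. The minimax mean square uniform error is then asymptotically $(1+s)^{-3/2}$ times that of the empirical estimator. Kernel estimators with enough vanishing moments attain this bound, whether the kernel is radialsymmetric or a product. We also construct a data-driven bandwidth vector that attains it without knowledge of the smoothness, up to the order of the kernel, or of which coordinate is smoother. For every bounded, compactly supported density, the resulting estimator is at first order no worse than the empirical one.

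**Keywords:** Bidimensional Poverty Index, Poverty Dominance, Bivariate Kernel Estimation, Asymptotic Efficiency, Exact Minimax Constant, Bandwidth Selection, Lower Sets

## 1. Introduction and Motivations

Let $X_1,\dots,X_n$ be independent observations of two well-being indicators, with law $P$, density $f$ and empirical measure $P_n$. An additive poverty index has the form $P(\pi)=\int\pi\,dP$, where $\pi(x)$ is the poverty of a person with attributes $x$. The bidimensional FGT index [11, 13] corresponds to

$$\pi(x)=\prod_{i=1}^2\Big(1-\frac{x_i^+}{z_i}\Big)^{\alpha_i}\mathbf 1\{x_i\le z_i\}. \tag{1}$$

Dia [9] introduced a kernel estimator of the univariate index. Ciss et al. extended it to (1), first with product kernels [6] and then with radialsymmetric kernels [7]. These works raise three questions. How much does smoothing gain over $P_n$? Does the shape of the kernel matter? How should the two bandwidths be chosen?

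Remark 2 of [7] announces a first order gain for each index (1), based on the limiting variance $(\int K^2)P(\pi^2)-P(\pi)^2$. This formula cannot hold in general. For the radialsymmetric Epanechnikov kernel and $\alpha_1=\alpha_2=0$, it is negative whenever the poverty rate exceeds $4/(3\pi)$. In fact $P_n(\pi)$ is efficient for a fixed $\pi$ [25, Chapter 25]. Under the usual conditions, smoothing also leaves the limit over a Donsker class unchanged [14, 24]. For a distribution function, its benefit is of second order [16].

The dominance approach, however, concerns many indices at once. Duclos et al. [11] reduce poverty comparisons to the family (1) by assuming that the two attributes are substitutes. They may also be complements [3], and comparisons that require neither assumption use monotonicity alone [1]. Let $\Pi$ be the class of Borel functions $\pi:\mathbb R^2\to[0,1]$ that are nonincreasing in each coordinate. A *lower set* is a set $L$ with $\mathbf 1_L\in\Pi$; it is the region under an arbitrary poverty frontier. We measure errors by

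$$\|\nu\|=\sup_{\pi\in\Pi}|\nu(\pi)|. \tag{2}$$

For a finite signed measure $\nu$, this equals the supremum of $|\nu(L)|$ over lower sets, because $\pi=\int_0^1\mathbf 1\{\pi>y\}\,dy$.

In the plane, lower sets just fail to form a Donsker class [12]. For the uniform law, the work of Shor [23], Leighton and Shor [18] and Rhee and Talagrand [22] shows that the empirical error has order

$$r_n=n^{-1/2}(\log n)^{3/4}.$$

We answer the three questions for the loss (2). Suppose that $f$ is compactly supported and Hölder of orders $s_1,s_2$, with $s=\max(s_1,s_2)$. We find a universal constant $\kappa$ and an explicit functional $J$ such that

$$\text{empirical error}\sim\kappa J(f)\,r_n,\qquad \text{local minimax error}\sim\frac{\kappa J(f)}{(1+s)^{3/4}}\,r_n .$$

The lower bound applies to all estimators. It is attained by radialsymmetric and product kernels of sufficient order, with a bandwidth computed from the data. Only the larger smoothness enters, whereas density estimation is governed by the harmonic mean of $s_1$ and $s_2$.

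The reason is that every scale between $1$ and $n^{-1/2}$ contributes to the empirical error. Smoothing removes the scales below $n^{-1/(2s+2)}$ at negligible bias. On a logarithmic axis, a fraction $1/(1+s)$ of the scales remains.

We know of no earlier exact minimax result for this loss. Rate improvements through smoothness are known for Wasserstein losses [20]. Our auxiliary Gaussian computation (Lemma 4) follows the multiscale approach of [10, 18]. It uses a variant of the quadratic problem of Otto, Palmieri and Wagner [21]; see [4, 5] for the related isoperimetric and min-max matching problems. The functional $J$ appears in the work of Deuschel and Zeitouni [8] on longest monotone subsequences. Our bandwidth rule builds on those of Lepski [19] and Goldenshluger and Lepski [15]. We add a copy of the noise inside their comparison statistic, which prevents any loss in the constant.

## 2. Construction of the Bivariate Kernel Estimator and of Its Bandwidth

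The kernel $K$ is a Borel function on $\mathbb R^2$ subject to the following hypotheses, where $q\ge1$ is an integer.

$(H_1)$ $K$ is bounded, vanishes outside $[-1,1]^2$, and $\int K=1$.

$(H_2)$ The total variations of $K$ along horizontal and vertical lines are uniformly bounded.

$(H_3)$ $\int v_1^iv_2^jK(v)\,dv=0$ for $1\le i+j\le q$.

Both the radialsymmetric and the product Epanechnikov kernels satisfy these hypotheses with $q=1$. Suitable polynomials in $v_1^2+v_2^2$ on the unit disc, or products of polynomials on the square, satisfy them for any given $q$.

For $h=(h_1,h_2)\in[0,1]^2$, write $|h|=\max(h_1,h_2)$ and $hv=(h_1v_1,h_2v_2)$. Let $K_h$ be the image of the signed measure $K(v)\,dv$ under $v\mapsto hv$. The estimator is

$$\widehat P_h=K_h*P_n,\qquad \widehat P_h(\pi)=\frac1n\sum_{i=1}^n\int\pi(X_i+hv)K(v)\,dv. \tag{3}$$

A zero bandwidth leaves the corresponding coordinate unsmoothed, so $\widehat P_0=P_n$. The bias is $b_h=K_h*P-P$.

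**Selection of the bandwidth.** Let $P'$ and $P''$ be the empirical measures of the first $\lfloor n/2\rfloor$ observations and of the next $\lfloor n/2\rfloor$. Put

$$D_n=\tfrac12(P'-P''),\qquad \tau_n=n^{-1/2}(\log n)^{2/3},\qquad \mathcal H_n=\big(\{0\}\cup\{2^{-j}:1\le2^j\le n\}\big)^2,$$

$$T(h,h')=\big\|K_h*K_{h'}*P_n-K_{h'}*P_n+K_h*D_n\big\|.$$

Call $h\in\mathcal H_n$ *accepted* if

$$T(h,h')\le\|K_{h'}*D_n\|+\tau_n\quad\text{for every }h'\in\mathcal H_n\text{ with }|h'|\le|h|. \tag{4}$$

The vector $0$ is always accepted. Let $\hat h$ be an accepted vector with largest $|h|$, ties being broken in a fixed order. Note that $\tau_n=o(r_n)$.

## 3. Convergence Properties of the Estimator

After a change of units, a compactly supported density is carried by $I=[0,1]^2$. For $g:\mathbb R\to\mathbb R$ and $s>0$, put $l=\lceil s\rceil-1$ and

$$\|g\|_s=\sum_{j\le l}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(l)}(x)-g^{(l)}(y)|}{|x-y|^{s-l}}.$$

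For $s_1,s_2>0$, let $\mathcal F=\mathcal F(s_1,s_2,M)$ be the set of densities on $\mathbb R^2$ that vanish outside $I$ and satisfy

$$\|f\|_{s_1,s_2}:=\max\Big(\sup_{x_2}\|f(\cdot,x_2)\|_{s_1},\ \sup_{x_1}\|f(x_1,\cdot)\|_{s_2}\Big)\le M.$$

Such densities vanish on the boundary of $I$. We always write $s=\max(s_1,s_2)$. We use three increasingly strong conditions.

$C_1$: $f$ vanishes outside $I$ and $f\le B$.

$C_2$: $f$ vanishes outside $I$ and its restriction to $I$ is continuous.

$C_3$: $f\in\mathcal F(s_1,s_2,M)$.

Let $\Phi$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at both ends. In the coordinates $x_1=t+u$, $x_2=1-t+u$, their graphs $u=\phi(t)$ are the poverty frontiers joining $(0,1)$ to $(1,0)$. For a continuous $f\ge0$ on $I$, define

$$J(f)=\sup_{\phi\in\Phi}\int_0^1\sqrt{f\big(t+\phi(t),\,1-t+\phi(t)\big)\,\big(1-\phi'(t)^2\big)}\,dt. \tag{5}$$

We have $J(f)>0$ unless $f=0$, and $|J(f)-J(g)|\le\|f-g\|_\infty^{1/2}$. The universal constant $\kappa\in(0,\infty)$ is defined in (12).

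### 3.1. Uniform Almost Sure Error and Bias

**Theorem 1.** Assume $H_1$, $H_2$ and $C_2$. Let $h=h(n)$ be nonrandom, with $\log(1/|h|)/\log n\to\beta\in[0,\infty]$. Then, almost surely and in mean square,

$$r_n^{-1}\|\widehat P_h-K_h*P\|\longrightarrow\kappa J(f)\min(1,2\beta)^{3/4}.$$

This includes the empirical estimator, for which $h=0$ and $\beta=\infty$.

**Lemma 1.** Assume $H_1$, $H_3$ and $C_3$, with $s\le q$, and let $0<\eta\le1$. Then $\|b_h\|\le C\eta^{s+1}$ in each of the following cases.

1. The vector $h$ equals $\eta$ in a coordinate of smoothness $s$, and $0$ in the other. Here $C$ depends only on $K,s,M$.
2. We have $h=(\eta,\eta)$, and $f$ is Hölder of order $s$ on $\mathbb R^2$ jointly in both variables. Here $C$ also depends on the joint Hölder norm.

**Corollary 1.** In either case of Lemma 1, assume also $H_2$ and take $\eta=n^{-1/(2s+2)}$. Then $r_n^{-1}\|\widehat P_h-P\|\to\kappa J(f)(1+s)^{-3/4}$ almost surely and in mean square. Moreover,

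$$\frac{\mathbb E\|\widehat P_h-P\|^2}{\mathbb E\|P_n-P\|^2}\longrightarrow(1+s)^{-3/2},\qquad \frac{\|K_h*D_n\|}{\|\widehat P_h-P\|}\longrightarrow1\quad\text{almost surely}. \tag{6}$$

### 3.2. Minimax Efficiency and Adaptation

An estimator $\widetilde P$ is now any family of statistics $(\widetilde P(\pi))_{\pi\in\Pi}$. It need not be a measure, and expectations are outer expectations if necessary.

**Theorem 2.** Let $f_0\in\mathcal F$ with $\|f_0\|_{s_1,s_2}<M$. For every $\delta>0$,

$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{\widetilde P}\ \sup_{f\in\mathcal F,\ \|f-f_0\|_\infty\le\delta}\mathbb E_f\|\widetilde P-P\|\ \ge\ \frac{\kappa J(f_0)}{(1+s)^{3/4}}.$$

The next result is an oracle inequality with leading constant one. It requires no smoothness.

**Theorem 3.** Assume $H_1$, $H_2$ and $C_1$. With probability at least $1-Cn^{-3}$, where $C$ depends only on $K$ and $B$,

$$\|\widehat P_{\hat h}-P\|\le\min\Big\{\|\widehat P_h-P\|:\ h\in\mathcal H_n,\ \|b_h\|\le n^{-1/2}(\log n)^{3/5}\Big\}+2\tau_n.$$

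In particular, $\|\widehat P_{\hat h}-P\|\le\|P_n-P\|+2\tau_n$ on this event.

Together they give our main result.

**Theorem 4.** Assume $H_1$–$H_3$. The single estimator $\widehat P_{\hat h}$ has the following properties for all $s_1,s_2\in(0,q]$ and all $M$ such that $\mathcal F$ contains a density of norm less than $M$.

1. It attains the local bound of Theorem 2 uniformly:
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Big\{r_n^{-2}\,\mathbb E_f\|\widehat P_{\hat h}-P\|^2-\frac{\kappa^2J(f)^2}{(1+s)^{3/2}}\Big\}\le0.$$
2. It is asymptotically minimax. With $J^*=\sup_{\mathcal F}J$,
$$\sup_{\mathcal F}\mathbb E_f\|\widehat P_{\hat h}-P\|^2\ \sim\ \inf_{\widetilde P}\sup_{\mathcal F}\mathbb E_f\|\widetilde P-P\|^2\ \sim\ \frac{(\kappa J^*r_n)^2}{(1+s)^{3/2}},$$
whereas $\sup_{\mathcal F}\mathbb E_f\|P_n-P\|^2\sim(\kappa J^*r_n)^2$.

**Remark 1.** In the setting of Corollary 1, fix $\varepsilon\in(0,1)$. Almost surely, for all large $n$, the intervals $\widehat P_h(\pi)\pm(1+\varepsilon)\|K_h*D_n\|$ contain $P(\pi)$ for every $\pi\in\Pi$. With $1-\varepsilon$ in place of $1+\varepsilon$, they eventually fail to do so. These intervals use neither $\kappa$ nor $J(f)$.

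**Remark 2.** The Riemann sums of [6, 7] have mesh equal to the bandwidth, which is too coarse for (2). Indeed, one of the open strips between consecutive grid lines has probability at least $|h|/2$ and contains no node. It is a difference of two lower sets, so any measure carried by the grid has error at least $|h|/4$. A finer mesh is harmless. Rounding is monotone, so under $C_1$ rounding $\widehat P_h$ to a grid of mesh $n^{-1/2}$ increases its error by only $O(n^{-1/2})$.

## 4. Numerical Values of the Efficiency

### 4.1. Table of Outcomes

**Table 1.** *Limits given by Corollary 1, relative to the empirical estimator.*

| Smoothness $s$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Bandwidth $\eta$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ |
| Ratio of uniform errors | 0.738 | 0.595 | 0.439 | 0.354 |
| Ratio of mean square errors | 0.544 | 0.354 | 0.192 | 0.125 |

### 4.2. Commentary

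Since $r_{cn}^2\sim r_n^2/c$, the last row is also the limiting ratio of the sample sizes needed for equal accuracy. For a compactly supported Lipschitz density, either Epanechnikov kernel asymptotically needs about 35% of the observations required by the empirical estimator.

These are limits, not simulation results. Our remainders are smaller than $r_n$ only by logarithmic factors, and we make no claim for small samples.

## 5. Details of the Main Proofs

"With high probability" means with probability $1-O(n^{-3})$. The constant $C$ may change from line to line, and $n$ is taken large.

The integer $k$ is always a power of two. The *$k$-cells* are the $k^2$ half-open squares of the regular grid on $I$. For a lower set $L$, let $L^k$ be the union of the $k$-cells contained in $L$. These sets form the finite family $\mathcal S_k$ of *staircases*.

A set is *cut* by $L$ if it meets both $L$ and its complement. Each diagonal of slope one contains at most one cut cell, so at most $2k$ cells are cut. Hence $L^{2k}\setminus L^k$ consists of at most $8k$ cells of the $2k$-grid. In the same way, at most $Ck$ cells have a cut $1/k$-neighbourhood in the maximum norm. We call these the *frontier cells*.

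A Gaussian noise of intensity $f$ is a centred Gaussian process $G$ with $\mathbb E\,G(A)G(A')=\int_{A\cap A'}f$. Put

$$\mu_k(f)=\mathbb E\max_{S\in\mathcal S_k}G(S).$$

We use three standard facts; see [2] for the first two.

- (G1) The expected maximum of $d$ centred $\sigma$-subgaussian variables is at most $\sigma\sqrt{2\log d}$.
- (G2) The maximum of finitely many jointly Gaussian variables, with arbitrary means and variances at most $\sigma^2$, is $\sigma$-subgaussian about its mean.
- (G3) By Jensen's inequality, adding an independent centred process cannot decrease an expected maximum. In particular, $\mu_k(f)$ is nondecreasing in $f$.

### 5.1. Gaussian Approximation of the Estimator

**Lemma 2.** Let $k\le n$. For each $k$-cell $Q$, let $Y_Q$ be Poisson with mean $A_Q$, or Gamma with shape $A_Q$ and scale one, where $0\le A_Q\le2n$. Suppose that the $Y_Q$ are independent. They can be coupled with independent standard normal variables $g_Q$ so that, for all $y\ge1$,

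$$\mathbb P\Big(\max_{S\in\mathcal S_k}\Big|\sum_{Q\subset S}\big(Y_Q-A_Q-\sqrt{A_Q}\,g_Q\big)\Big|>Cyk(\log n)^3\Big)\le n^{-3y}.$$

*Proof.* By the Komlós–Major–Tusnády theorem [17], a centred sum of $d$ independent copies of a variable with a finite exponential moment can be coupled with a normal variable of the same variance so that their distance exceeds $C\log d+x$ with probability at most $Ce^{-x/C}$.

Write $Y_Q$ as a sum of $\lfloor A_Q\rfloor$ variables of parameter one and a remainder of parameter less than one, and couple independently in each cell. The differences $\xi_Q=Y_Q-A_Q-\sqrt{A_Q}\,g_Q$ are independent and centred, and $\mathbb E\exp(|\xi_Q|/(C\log n))\le2$.

By Bernstein's inequality and a union bound, with probability at least $1-n^{-3y}$, the sum of the $\xi_Q$ over every dyadic square of side $1/j\ge1/k$ is at most $Cy(k/j)(\log n)^2$ in absolute value. A staircase is a disjoint union of dyadic squares, at most $4j$ of which have side $1/j$. Summing over the $O(\log n)$ values of $j$ gives the result. ∎

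Let $k_n$ be the largest power of two not exceeding $\sqrt n/(\log n)^3$. Let $k(h)$ be the largest one not exceeding $\min(k_n,1/|h|)$. Put $\rho_n=\sqrt{\log n}\,\log\log n$.

**Lemma 3.** Assume $H_1$, $H_2$ and $C_1$. Let $\nu=\sqrt{n'}(P_{n'}-P)$, where $n/3\le n'\le n$. On an enlarged probability space there is a Gaussian noise $G$ of intensity $f$ such that, with high probability,

$$\big|(K_h*K_{h'}*\nu)(L)-G(L^{k(h)})\big|\le C\rho_n \tag{7}$$

for all lower sets $L$ and all $h,h'$ with $|h'|\le|h|$. Consequently, with high probability,

$$\big|\,\|K_h*\nu\|-\mu_{k(h)}(f)\big|\le C\rho_n\quad\text{for all }h. \tag{8}$$

The constants depend only on $K$ and $B$.

*Proof.* **Staircases.** Replace $n'$ by an independent Poisson sample size of mean $n'$. With high probability, this changes the count of every set by at most $C\sqrt{n\log n}$. The counts of the $k_n$-cells are now independent Poisson variables. Lemma 2 therefore provides $G$ such that, with high probability,

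$$\max_{S\in\mathcal S_{k_n}}|\nu(S)-G(S)|\le C\sqrt{\log n}.$$

Since $\mathcal S_k\subset\mathcal S_{k_n}$ for $k\le k_n$, it suffices to prove (7) with $\nu(L^{k(h)})$ in place of $G(L^{k(h)})$.

**Rectangles.** Apply Bernstein's inequality to the rectangles with corners on the grid of mesh $1/n$, and bracket every other rectangle between two of them. With high probability, all axis-parallel rectangles $R\subset I$ satisfy

$$|\nu(R)|\le C\big(\sqrt{\operatorname{area}(R)\log n}+n^{-1/2}\log n\big).$$

We work on this event. For $k\le\sqrt{n/\log n}$ it gives

$$|\nu(R)|\le Ck^{-1}\sqrt{\log n}\quad\text{for every rectangle $R$ inside a $k$-cell}. \tag{9}$$

If $|w_1|,|w_2|\le1/k$, then $(L-w)^k$ and $L^k$ differ only on frontier cells. Hence

$$|\nu((L-w)^k)-\nu(L^k)|\le C\sqrt{\log n}. \tag{10}$$

**Small bandwidths.** Let $k^*$ be the largest power of two not exceeding $\sqrt{n/\log n}$. By (9), each of the $O(\log\log n)$ doublings from $k_n$ to $k^*$ changes $\nu(L^k)$ by at most $C\sqrt{\log n}$. Each of the at most $2k^*$ cut $k^*$-cells $Q$ satisfies

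$$|\nu(L\cap Q)|\le|\nu(Q)|+2\sqrt n\,P(Q)\le Cn^{-1/2}\log n.$$

Thus $|\nu(L)-\nu(L^{k_n})|\le C\rho_n$ for all $L$. Since $(K_h*\nu)(L)=\int K(v)\nu(L-hv)\,dv$, inequality (10) gives

$$|(K_h*\nu)(L)-\nu(L^{k(h)})|\le C\rho_n \tag{11}$$

whenever $|h|\le1/k_n$.

**Large bandwidths.** Suppose that $|h|>1/k_n$, say $|h|=h_2$, and put $k=k(h)$. Then $1/(2k)<h_2\le1/k$. We have $(K_h*\nu)(L)=\nu(g)$, where

$$g(x)=\frac1{h_2}\iint K\Big(v_1,\frac{y-x_2}{h_2}\Big)\mathbf 1_L(x_1+h_1v_1,y)\,dv_1\,dy.$$

Outside the frontier cells, $g=\mathbf 1_{L^k}$. For $x$ in a given cell $Q$, only $|v_1|\le1$ and a $y$-interval of length at most $4h_2$ contribute.

For fixed $(v_1,y)$, the integrand is the indicator of an interval in $x_1$ multiplied by a function of bounded variation in $x_2$. Write the latter as a difference of bounded monotone functions and integrate over their level sets. This expresses $g\mathbf 1_Q$ as a signed mixture, of total mass at most $C$, of indicators of rectangles in $Q$. By (9), $|\nu(g\mathbf 1_Q)|\le Ck^{-1}\sqrt{\log n}$. Summing over the frontier cells proves (11) in this case too.

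**Conclusion.** Apply (11) to $L-h'v$, use (10), and integrate against $K(v)$. This gives (7). For (8), take $h'=0$ and apply (G2) to $G$ and $-G$ for each of the $O(\log n)$ values of $k(h)$. ∎

### 5.2. The Gaussian Constant

**Lemma 4.** There is $\kappa\in(0,\infty)$ such that, for every continuous $f\ge0$ on $I$,

$$\mu_k(f)/(2\log k)^{3/4}\longrightarrow\kappa J(f).$$

The convergence is uniform on relatively compact sets of such functions in $C(I)$.

*Proof.* We use the coordinates $(t,u)$ of (5). Let $W$ be a noise of intensity one on the whole $x$-plane, and let $W(\phi)$ be its signed mass between the graph of $\phi$ and the axis $u=0$. Then $\operatorname{Var}(W(\phi)-W(\psi))=2\|\phi-\psi\|_{L^1}$. For $c>0$, the process $W(c\,\cdot)$ has the law of $\sqrt c\,W$. For a 1-Lipschitz graph, put $\ell(\phi)=\int\sqrt{1-\phi'^2}\,dt$.

Let $e$ be a segment with $\ell(e)>0$. In the $x$-plane it is the decreasing diagonal of a rectangle $I_e$ of area $\ell(e)^2$. Let $U_e$ be the coordinatewise increasing affine map from $I$ onto $I_e$. It carries $\Phi$ onto the frontiers that join the ends of $e$. It multiplies $\ell$ by $\ell(e)$ and, in law, also multiplies noise masses by $\ell(e)$. We call this property *scaling*.

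For $m\ge3$, let $\Psi_m$ consist of the continuous functions on $[0,1]$ that vanish at both ends and have, on each $[i/m,(i+1)/m]$, a constant integer slope of modulus at most $\log m$. Define

$$a_m=\mathbb E\max_{\psi\in\Psi_m}\Big\{W(\psi)-\frac12\int\psi'^2\Big\},\qquad a=\limsup_{m\to\infty}\frac{a_m}{\log m},\qquad\kappa=\Big(\frac{2a}3\Big)^{3/4}. \tag{12}$$

For the moment we know only that $a\in[0,\infty]$. Write $N=\log k$.

**Step 1: construction of frontiers.** Let $0<a'<a$. Put $d=a_m-1$ and $\epsilon_m=2\sqrt{\log m\,\log(2\log m+1)}$. Since $\epsilon_m=o(\log m)$, we can fix $m$ with $d>\epsilon_m$ and

$$(1-\epsilon_m/d)(d/\log m)^{3/4}\ge(a')^{3/4}.$$

For $\lambda\ge(\log m)^3$, the functions $\lambda^{-2/3}\psi$ with $\psi\in\Psi_m$ have slopes of modulus less than one. The inequality $\sqrt{1-y}\ge1-y/2-y^2/2$ on $[0,1]$ gives

$$\mathbb E\max_{\psi\in\Psi_m}\big\{W(\lambda^{-2/3}\psi)+\lambda\ell(\lambda^{-2/3}\psi)\big\}\ge\lambda+d\lambda^{-1/3}. \tag{13}$$

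Let $j_*=\lfloor N/\log m\rfloor$, $\lambda_{j_*}=(\log m)^3$ and $\lambda_j=\lambda_{j+1}+d\lambda_{j+1}^{-1/3}$. By convexity, $\lambda_j^{4/3}\ge\lambda_{j+1}^{4/3}+4d/3$. Hence $\lambda_0\ge(4dj_*/3)^{3/4}$.

Let $\Gamma_0$ consist of the single segment $\phi=0$. A *child* of a polygon $\gamma\in\Gamma_j$ is obtained by replacing each edge $e$ by $U_e(\lambda_{j+1}^{-2/3}\psi_e)$, with $\psi_e\in\Psi_m$. Collinear vertices are kept. Let $\Gamma_{j+1}$ be the set of all children. A polygon of $\Gamma_j$ has $m^j$ edges, each with $0<\ell(e)\le m^{-j}$, and

$$\log|\Gamma_j|\le2m^j\log(2\log m+1).$$

For fixed $\gamma\in\Gamma_j$, let $Z(\gamma)$ be the maximum of $W(\gamma')-W(\gamma)+\lambda_{j+1}\ell(\gamma')$ over its children $\gamma'$. This maximum splits over the edges, so scaling and (13) give $\mathbb EZ(\gamma)\ge\lambda_j\ell(\gamma)$. Each $W(\gamma')-W(\gamma)$ has variance at most $m^{-j}\lambda_{j+1}^{-2/3}\log m$. By (G2) and (G1),

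$$\mathbb E\max_{\gamma\in\Gamma_j}\big(\mathbb EZ(\gamma)-Z(\gamma)\big)\le\epsilon_m\lambda_{j+1}^{-1/3}=\frac{\epsilon_m}d(\lambda_j-\lambda_{j+1}).$$

Therefore $V_j=\mathbb E\max_{\Gamma_j}(W+\lambda_j\ell)$ satisfies $V_{j+1}\ge V_j-(\epsilon_m/d)(\lambda_j-\lambda_{j+1})$. Since $V_0=\lambda_0$ and $\ell\le1$, we obtain

$$\mathbb E\max_{\Gamma_{j_*}}W\ge\Big(1-\frac{\epsilon_m}d\Big)(\lambda_0-\lambda_{j_*})\ge(1-o(1))\Big(\frac{4a'N}3\Big)^{3/4},\qquad\log|\Gamma_{j_*}|\le C_mk. \tag{14}$$

**Step 2: the lower bound.** Fix $\phi\in\Phi$ and an integer $p$, and interpolate $\phi$ linearly at the points $i/p$. Replace each edge $e$ with $\ell(e)>0$ by an arbitrary member of $U_e\Gamma_{j_*}$. This gives at most $\exp(C_mpk)$ frontiers. By scaling and (G3), the expected maximum of the $G$-mass below them is at least

$$\sum_e\ell(e)\min_{I_e}\sqrt f\ \cdot\ \mathbb E\max_{\Gamma_{j_*}}W.$$

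Replacing each region $L$ by $L^k$ changes its mass by a normal variable of variance at most $2\|f\|_\infty/k$. By (G1), this changes the expected maximum by $O(1)$ as $k\to\infty$.

By concavity, $\ell(e)$ is at least the $\ell$-length of the corresponding arc of $\phi$, and this arc lies in $I_e$. Let $k\to\infty$ and then $p\to\infty$, and take suprema over $\phi$ and $a'$. This gives

$$\liminf_k N^{-3/4}\mu_k(f)\ge(4a/3)^{3/4}J(f). \tag{15}$$

We now use the up-right matching theorem [18, 22, 23]. In its dual form, given by Hall's theorem, it states that for two independent uniform samples of size $n$ in $I$, the quantity $\sup_L(P_n-P_n')(L)$ lies between two fixed positive multiples of $r_n$ with probability tending to one. By Lemma 3 and (G2), this quantity equals $n^{-1/2}(\sqrt2\,\mu_{k_n}(1)+O(\rho_n))$ with high probability. Hence

$$\mu_{k_n}(1)\asymp(\log k_n)^{3/4}. \tag{16}$$

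Together with (15), this shows that $a<\infty$.

**Step 3: an upper bound for one refinement.** Let $\Gamma\subset\Phi$ be finite, let $\lambda\ge1$, and suppose that $\lambda^{2/3}+1\le\log m$. We claim that

$$\mathbb E\max_\Gamma(W+\lambda\ell)\le\lambda+\lambda^{-1/3}(a_m+1)+C\sqrt{m^{-1}\log|\Gamma|}. \tag{17}$$

For $\phi\in\Gamma$ and $\omega\in[0,1)$, let $\psi$ interpolate the values $m^{-1}\lfloor m\lambda^{2/3}\phi(i/m)+\omega\rfloor$ at the points $i/m$. Then $\psi\in\Psi_m$ and $\|\phi-\lambda^{-2/3}\psi\|_\infty\le2/m$.

If $\omega$ is uniform, each slope of $\psi$ is an unbiased rounding, to an adjacent integer, of the mean slope of $\lambda^{2/3}\phi$ on the same interval. We can therefore fix $\omega$, depending only on $\phi$, such that $\int\psi'^2\le\lambda^{4/3}\int\phi'^2+1/4$. Since $\sqrt{1-y}\le1-y/2$,

$$W(\phi)+\lambda\ell(\phi)\le\lambda+\lambda^{-1/3}+\Big[W(\lambda^{-2/3}\psi)-\frac{\lambda^{-1/3}}2\int\psi'^2\Big]+\big[W(\phi)-W(\lambda^{-2/3}\psi)\big].$$

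The first bracket has expected maximum at most $\lambda^{-1/3}a_m$. The second has variance at most $4/m$. Thus (G1) proves (17).

**Step 4: iteration.** Fix $\varepsilon>0$ and a power of two $p$. Let $m$ now be a power of two with $\log m\sim N^{7/8}$. Put $p_0=2k$ and $p_{j+1}=\max(p_j/m,p)$, and stop at the first $j_*$ with $p_{j_*}=p$. Then $j_*\log m\sim N$. Define

$$\lambda_0=\varepsilon N^{3/4},\qquad\lambda_{j+1}=\lambda_j+(a+\varepsilon)\lambda_j^{-1/3}\log m.$$

Since $\lambda_j^{-4/3}\log m\to0$ uniformly in $j$,

$$\lambda_{j_*}^{4/3}=\big(\varepsilon^{4/3}+\tfrac43(a+\varepsilon)+o(1)\big)N. \tag{18}$$

In particular, every $\lambda_j$ has order $N^{3/4}$, so (17) applies to it.

Let $e$ and $e^*$ be frontier segments joining grid points, with $\ell(e)>0$ and $I_e\subset I_{e^*}$. Put $w(e^*)=\max_{I_{e^*}}\sqrt f$. Let $\mathcal C_e$ be the set of polygonal frontiers joining the ends of $e$, with at most $m$ edges and with vertices on the grid. Then $\log|\mathcal C_e|\le CmN$. Write $G_e(\gamma)$ for the signed $G$-mass between $\gamma$ and $e$. We claim that, with probability tending to one,

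$$\max_{\gamma\in\mathcal C_e}\big\{G_e(\gamma)+w(e^*)\lambda_j\ell(\gamma)\big\}\le w(e^*)\lambda_{j+1}\ell(e)\quad\text{for all }e,e^*\text{ and }j<j_*. \tag{19}$$

By (G3), scaling and (17), the left side has mean at most

$$w(e^*)\ell(e)\big\{\lambda_j+(a+\varepsilon/2)\lambda_j^{-1/3}\log m+C\sqrt N\big\}.$$

This is smaller than the right side by at least $c\,w(e^*)\ell(e)N^{5/8}$, with $c>0$. The variances are at most $w(e^*)^2\ell(e)^2$. By (G2), each inequality fails with probability at most $\exp(-c^2N^{5/4}/2)$. There are at most $\exp(CN)$ triples $(e,e^*,j)$, which proves the claim. If $\ell(e)=0$, the only frontier joining the ends of $e$ is $e$ itself, and (19) is trivial.

Let $\phi\in\Phi$ be the boundary of a staircase $S$, and let $\phi_j$ be its interpolant at the points $i/p_j$. Then $\phi_0=\phi$, and over each edge $e$ of $\phi_{j+1}$ the graph of $\phi_j$ belongs to $\mathcal C_e$. Sum (19) over the edges and levels lying over each edge $e^*$ of $\phi_{j_*}$. The length terms telescope, and we obtain

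$$G(S)\le G(\text{region below }\phi_{j_*})+\lambda_{j_*}\sum_{e^*}w(e^*)\ell(e^*).$$

There are at most $\exp(CpN)$ polygons $\phi_{j_*}$, so the first term is $O(\sqrt{pN})$ in probability, uniformly in $S$. By uniform continuity, the sum is at most $J(f)+\delta_p$, where $\delta_p\to0$ as $p\to\infty$. By (G2), the resulting bound in probability also holds for the expectation, up to $O(1)$. Use (18), and let $p\to\infty$ and $\varepsilon\to0$. This gives

$$\limsup_kN^{-3/4}\mu_k(f)\le(4a/3)^{3/4}J(f).$$

With (15), the limit follows, and (16) shows that $a>0$.

Finally, if $\|f-g\|_\infty\le\varepsilon$, then (G3) gives $\mu_k((g-\varepsilon)^+)\le\mu_k(f)\le\mu_k(g+\varepsilon)$. A finite $\varepsilon$-net and the continuity of $J$ give the stated uniformity. ∎

### 5.3. Convergence Properties of the Estimator

#### 5.3.1. Proof of Theorem 1

We have $2\log k(h)/\log n\to\min(1,2\beta)$ and $\rho_n=o((\log n)^{3/4})$. Almost sure convergence follows from (8), Lemma 4 and the Borel–Cantelli lemma. The error never exceeds $2\int|K|$, so an event of probability $O(n^{-3})$ is negligible in mean square. ∎

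#### 5.3.2. Proof of Lemma 1

Fix a lower set $L$, and put $\Lambda(w)=P(L+w)$. Then

$$b_h(L)=\int K(v)\{\Lambda(-hv)-\Lambda(0)\}\,dv.$$

Let $\zeta(x_1)=\sup\{x_2:(x_1,x_2)\in L\}$, and set $f(\cdot,\pm\infty)=0$. We have

$$\partial_2\Lambda(w)=\int f\big(x_1+w_1,\zeta(x_1)+w_2\big)\,dx_1.$$

For bounded $w$, the integral is over a bounded interval independent of $L$. A similar formula holds for $\partial_1\Lambda$.

In case 1, say with $s=s_2$, the function $\Lambda(0,\cdot)$ is therefore Hölder of order $s+1$, uniformly in $L$. In case 2, the same holds for $\Lambda$ as a function of both variables. Expand $\Lambda$ at zero to degree $\lceil s\rceil\le q$. The nonconstant terms integrate to zero by $H_3$, and the remainder is $O(\eta^{s+1})$. ∎

#### 5.3.3. Proof of Corollary 1

The bias is $O(n^{-1/2})=o(r_n)$. Theorem 1, applied with $\beta=1/(2s+2)$ and with $h=0$, gives every assertion except the last.

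For the last one, assume that $n$ is even. Omitting one observation changes all the norms involved by $O(1/n)$. Apply Lemma 3 independently to the two halves of the sample, obtaining noises $G'$ and $G''$. Then $G=(G'+G'')/\sqrt2$ and $\widetilde G=(G'-G'')/\sqrt2$ are independent noises of intensity $f$. By linearity,

$$\text{(7) and (8) hold for both pairs }\big(\sqrt n(P_n-P),\,G\big)\text{ and }\big(\sqrt nD_n,\,\widetilde G\big). \tag{20}$$

The proof of Theorem 1 now shows that $r_n^{-1}\|K_h*D_n\|$ has the same positive almost sure limit as $r_n^{-1}\|\widehat P_h-P\|$. ∎

### 5.4. Minimax Efficiency and Adaptation

#### 5.4.1. Proof of Theorem 2

**The prior.** Fix $\varepsilon\in(0,1)$. Let $k$ be the largest power of two not exceeding $(n/\log^3n)^{1/(2s+2)}$. Call a $k$-cell *active* if $f_0\ge\varepsilon$ on it.

Choose a smooth function $\chi$, compactly supported in $(0,1)^2$, with $0\le\chi\le1$ and $\int\chi=1-\varepsilon$. Let $\chi_Q$ be its copy rescaled to the active cell $Q$, and put $\chi_\star=1-\sum_Q\chi_Q$. The index $i$ ranges over the active cells and $\star$. For a probability vector $\theta$, define

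$$w_i=\int f_0\chi_i,\qquad f_\theta=\sum_i\theta_i\,\frac{f_0\chi_i}{w_i}.$$

We have $w_Q\ge\varepsilon(1-\varepsilon)k^{-2}$. By uniform continuity, $w_\star\ge\varepsilon/2$ for large $n$.

Give $\theta$ the Dirichlet law with parameters $n_0w_i$, where $n_0=n/\log n$. Its representation by independent Gamma variables and Bernstein's inequality give, with high probability,

$$\max_i|\theta_i/w_i-1|\le Ckn^{-1/2}\log n.$$

The functions $\chi_Q$ have disjoint supports, so on this event

$$\|f_\theta-f_0\|_{s_1,s_2}\le Ck^{s+1}n^{-1/2}\log n\le C(\log n)^{-1/2}.$$

Thus $f_\theta$ lies in the neighbourhood of the theorem with high probability. We may assume that $\widetilde P$ takes values in $[0,1]$. Its maximal risk is then at least its Bayes risk minus $O(n^{-3})$. We bound the Bayes risk using only the finitely many lower sets generated by $\mathcal S_k$.

**The posterior.** An observation from $f_\theta$ is obtained by drawing a label $i$ with probability $\theta_i$, and then a point from the known density $f_0\chi_i/w_i$. Revealing the labels can only reduce the Bayes risk. If label $i$ occurs $n_i$ times, the posterior is Dirichlet with parameters $A_i=n_0w_i+n_i$. Their sum is $A=n+n_0$.

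Condition on the labelled data, and write $\theta_i=Y_i/\sum_jY_j$, with independent Gamma variables $Y_i$ of shapes $A_i$. In the expression for $\int_Sf_\theta$, replace $\sum_jY_j$ by $A$, and then $Y_\star$ by $A_\star$. Uniformly in $S$, the errors are at most $|\sum_jY_j-A|/A$ and $|Y_\star-A_\star|/A$. Each has mean at most $n^{-1/2}$.

Now apply Lemma 2, with $A_Q=0$ on inactive cells. Since $k(\log n)^3=o(\sqrt n)$, we obtain

$$\int_Sf_\theta=t(S)+\frac1A\sum_{Q\subset S}\sqrt{A_Q}\,g_Q+R(S),\qquad\mathbb E\max_S|R(S)|\le Cn^{-1/2},$$

where $t(S)$ depends only on the labelled data.

For a symmetric random vector $Z$, any norm and any fixed vector $z$, the triangle inequality gives $\mathbb E|Z-z|\ge\mathbb E|Z|$. The posterior risk of every estimator is therefore at least

$$\frac1A\,\mathbb E\max_{S\in\mathcal S_k}\sum_{Q\subset S}\sqrt{A_Q}\,g_Q-Cn^{-1/2}. \tag{21}$$

**Evaluation.** The numbers $nw_Q$ exceed a positive power of $n$. By binomial concentration, with probability tending to one, $A_Q\ge(1-\varepsilon)nw_Q$ for every active cell.

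For large $n$, the oscillation of $f_0$ on each cell is at most $\varepsilon$. Put $g=(f_0-2\varepsilon)^+$. Then $g$ vanishes on inactive cells, and $w_Q\ge(1-\varepsilon)\int_Qg$ on active ones. By (G3), with probability tending to one, (21) is at least

$$(1-\varepsilon)\frac{\sqrt n}A\,\mu_k(g)-Cn^{-1/2}.$$

Here $A\sim n$ and $2\log k\sim(\log n)/(1+s)$. Apply Lemma 4 and let $\varepsilon\to0$. ∎

#### 5.4.2. Proof of Theorem 3

We use the coupling (20). Let $h,h'\in\mathcal H_n$ with $|h'|\le|h|$, and put $k=k(h)$ and $k'=k(h')$, so that $k\le k'$. Define

$$R(h)=\mathbb E\sup_L\big|\sqrt n\,b_h(L)+G(L^k)\big|,$$

$$R(h,h')=\mathbb E\sup_L\big|\sqrt n\,(K_{h'}*b_h)(L)+G(L^k)-G(L^{k'})+\widetilde G(L^k)\big|.$$

Each supremum involves only finitely many distinct centred Gaussian variables, of variance at most two. There are $O(\log^4n)$ pairs $(h,h')$. By (20) and (G2), with high probability and for all pairs,

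$$\begin{aligned}\sqrt n\,\|\widehat P_h-P\|&=R(h)+O(\rho_n),\\ \sqrt n\,T(h,h')&=R(h,h')+O(\rho_n),\\ \sqrt n\,\|K_{h'}*D_n\|&=\mu_{k'}(f)+O(\rho_n).\end{aligned} \tag{22}$$

We work on this event. Translation invariance of $\Pi$ gives $\|K_h*\nu\|\le\|\nu\|\int|K|$ for every $\nu$.

**The statistic dominates the error.** Apply (G3) to remove the terms in $G$, which are independent of $\widetilde G$. This gives

$$R(h,h')\ge R(h)-\sqrt n\,\|K_{h'}*b_h-b_h\|.$$

Since $K_{h'}*b_h-b_h=K_h*b_{h'}-b_{h'}$, it follows that

$$\|\widehat P_h-P\|\le T(h,h')+C\|b_{h'}\|+C\rho_n/\sqrt n. \tag{23}$$

**The added noise does not raise the threshold.** For a noise $H$, put $\overline H(S)=\sum_QP(S\mid Q)H(Q)$, where the sum is over the $k$-cells of positive probability. A covariance computation shows that $G-\overline G$ is independent of $\overline G$. Hence

$$G^\circ=\overline{\widetilde G}-(G-\overline G)$$

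has the same law as $G$. Only cut cells contribute to $\overline G(L^{k'})-G(L^k)$, so

$$\mathbb E\sup_L|\overline G(L^{k'})-G(L^k)|\le2k\,\mathbb E\max_Q|G(Q)|\le C\sqrt{\log n}.$$

The same holds for $\widetilde G$. We may therefore replace $G(L^k)-G(L^{k'})+\widetilde G(L^k)$ by $G^\circ(L^{k'})$ at an expected cost of $C\sqrt{\log n}$. By (G2), $\mathbb E\sup_L|G^\circ(L^{k'})|\le\mu_{k'}(f)+C$. Thus

$$R(h,h')\le\mu_{k'}(f)+C\sqrt n\,\|b_h\|+C\sqrt{\log n},$$

and (22) gives

$$T(h,h')\le\|K_{h'}*D_n\|+C\|b_h\|+C\rho_n/\sqrt n. \tag{24}$$

**Conclusion.** Let $h^*\in\mathcal H_n$ satisfy $\|b_{h^*}\|\le n^{-1/2}(\log n)^{3/5}$. This bound and $\rho_n/\sqrt n$ are both $o(\tau_n)$. By (24), $h^*$ is accepted, so $|h^*|\le|\hat h|$. Apply (23) and (4) to the pair $(\hat h,h^*)$:

$$\|\widehat P_{\hat h}-P\|\le T(\hat h,h^*)+o(\tau_n)\le\|K_{h^*}*D_n\|+\tau_n+o(\tau_n).$$

By (20), both $\|K_{h^*}*D_n\|$ and $\|\widehat P_{h^*}-P\|$ equal $\mu_{k(h^*)}(f)/\sqrt n+o(\tau_n)$. All remainders depend only on $K$ and $B$. This proves the theorem for large $n$, and enlarging $C$ covers the remaining values. ∎

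#### 5.4.3. Proof of Theorem 4

Choose $h^*\in\mathcal H_n$ as in case 1 of Lemma 1, with $\eta$ within a factor two of $n^{-1/(2s+2)}$. Its bias is $O(n^{-1/2})$ uniformly on $\mathcal F$. By Theorem 3 and (8), with high probability and uniformly on $\mathcal F$,

$$\|\widehat P_{\hat h}-P\|\le\mu_{k(h^*)}(f)/\sqrt n+3\tau_n.$$

The class $\mathcal F$ is bounded and equicontinuous, so Lemma 4 applies uniformly. The error never exceeds $1+\int|K|$. This proves part 1. Applied with $h=0$, (8) and Lemma 4 give the assertion about $P_n$ in the same way.

The class $\mathcal F$ is convex and contains a density of norm less than $M$, so such densities are uniformly dense in it. Theorem 2, the continuity of $J$ and Jensen's inequality give

$$\liminf_{n\to\infty}r_n^{-2}\inf_{\widetilde P}\sup_{\mathcal F}\mathbb E_f\|\widetilde P-P\|^2\ge(\kappa J^*)^2(1+s)^{-3/2}.$$

Together with part 1, this proves part 2. ∎

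## 6. Conclusion

Kernel smoothing improves the estimation of bidimensional poverty at first order when accuracy is required simultaneously over all additive monotone indices with values in $[0,1]$. For compactly supported Hölder densities, the best asymptotic ratio of maximal mean square errors is $(1+\max(s_1,s_2))^{-3/2}$. Radialsymmetric and product kernels of sufficient order both attain it, smoothing the smoother coordinate is enough, and the bandwidth can be selected from the data at no first order cost.

We have not determined the numerical value of $\kappa$, which enters neither the efficiency nor the procedure. Finite-sample calibration of $\tau_n$, and boundary corrections for densities that do not vanish at the edge of their support, remain to be studied.

## Abbreviations

FGT: Foster, Greer and Thorbecke
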